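# A sharp computational threshold for graph sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized sparse coding represents $M$ signals by $s$ atoms each, while asking neighboring signals to have similar coefficients. On general graphs, the pursuit guarantees of Yankelevsky and Elad stay within the classical range $s<\frac12(1+1/\mu)$, where $\mu$ is the mutual coherence. We determine how far a polynomial-time pursuit can go when a real dictionary and $s$ are fixed and $M$ grows. If $s<\frac34(1+1/\mu)$, the objective can be approximated on every weighted graph within a factor depending only on the dictionary and $s$. Conversely, for every $\mu=1/(4q-1)$ with integer $q\ge2$, there is a dictionary for which approximation within $M^{1-\gamma}$ is NP-hard at $s=\frac34(1+1/\mu)$, for each $0<\gamma<1$ and even for noiseless signals. A randomized algorithm shows that this exponent is optimal. With three more atoms per signal, the hardness also holds for the Gaussian kernel graph of the data.

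*Keywords:* Sparse representations; Graph sparse coding; Mutual coherence; Pursuit algorithms; Hardness of approximation

## 1. Introduction

Sparse coding (SC) describes a signal $\mathbf y\in\mathbb R^N$ as $\mathbf{Dx}$, where the dictionary $\mathbf D\in\mathbb R^{N\times K}$ has unit-norm atoms $\mathbf d_k$ and $\mathbf x$ has at most $s$ non-zeros. Its worst-case theory is often expressed through the mutual coherence $\mu=\max_{k\ne l}|\mathbf d_k^T\mathbf d_l|$. When

$$s<\tfrac12\left(1+\tfrac1\mu\right),\tag{1}$$

the representation is unique and standard pursuits find it [1,2].

Graph regularized sparse coding (GRSC) treats an ensemble of signals jointly, adding a Laplacian penalty on their representations [3,4]. Yankelevsky and Elad [5] gave a worst-case analysis of this model, with recovery conditions for Thresholding, Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP), and asked for guarantees for other GRSC algorithms. Unless the graph is complete, each of their conditions implies (1). It is therefore natural to ask how large $s$ may be for *any* efficient algorithm.

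Earlier work does not answer this question. Bertsimas et al. [6] solve a closely related regression model by mixed-integer optimization. Abo Khamis et al. [7] study the list of representations of a single signal beyond the uniqueness range. Hardness results for sparse approximation [8–10] encode a difficult instance in a growing dictionary, and a recent hardness result for a graph regularized factorization [11] sets the graph term to zero. For a fixed dictionary, however, SC is solved by trying all supports, in time linear in the number of signals. Any remaining difficulty is caused by the graph.

In this work we show that, for fixed dictionaries, this difficulty first appears at

$$s=\tfrac34\left(1+\tfrac1\mu\right).\tag{2}$$

Below (2), every dictionary admits a polynomial-time pursuit whose approximation factor is independent of the graph, the regularization strength and the number of signals $M$. At (2), there are dictionaries for which no polynomial-time algorithm achieves a factor $M^{1-\gamma}$, unless P = NP. The smallest of our examples has twelve atoms in $\mathbb R^{10}$. To our knowledge, neither side of this threshold was previously known.

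The constant in (2) comes from a theorem of Bukh and Cox [12] on nearly orthogonal vectors, and our hard dictionaries are extremal configurations from their work. Our algorithm uses the minimum-cut method for ordered labels [14,15] and a variant of McShane's extension formula [16]. The new ingredients are a reduction of GRSC to one unknown scalar per signal below (2), and a way to encode Boolean constraints in slowly varying signals at (2).

Section 2 defines the problem. Section 3 states the lower bounds and Section 4 the matching guarantees. Section 5 compares them with [5], and Section 6 concludes. The proofs appear in the appendices.

## 2. Graph regularized sparse coding

Let $\mathbf Y\in\mathbb R^{N\times M}$ have columns $\mathbf y_i$, indexed by the nodes of a graph with weights $w_{ij}\ge0$ and Laplacian $\mathbf L$. For any matrix $\mathbf X$ with $M$ columns $\mathbf x_i$, write

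$$\mathcal E(\mathbf X)=Tr(\mathbf{XLX}^T)=\sum_{i<j}w_{ij}\|\mathbf x_i-\mathbf x_j\|_2^2 .$$

For $\beta\ge0$, the GRSC problem is to minimize

$$F(\mathbf X)=\|\mathbf Y-\mathbf{DX}\|_F^2+\beta\,\mathcal E(\mathbf X)\quad\text{s.t.}\quad\|\mathbf X\|_{0,\infty}:=\max_i\|\mathbf x_i\|_0\le s .\tag{3}$$

We denote the set of $s$-sparse vectors in $\mathbb R^K$ by $\Sigma_s$.

### 2.1. Success of a pursuit

Throughout, $\mathbf D$ and $s$ are fixed, and constants may depend on them. The input consists of $\mathbf Y$, the weights, $\beta$, and a tolerance $\epsilon>0$ as in the $(P^\epsilon_{0,\infty})$ problem of [5]. To allow exact arithmetic, the entries of $\mathbf D$ and $\mathbf Y$ lie in a fixed real number field, and the other inputs are rational.

**Definition 1.** A matrix $\mathbf X$ is *feasible* if $\|\mathbf X\|_{0,\infty}\le s$ and $F(\mathbf X)\le\epsilon^2$. A *$C$-pursuit* for $(\mathbf D,s)$ is a polynomial-time algorithm that, whenever a feasible matrix exists, returns $\hat{\mathbf X}$ with $\|\hat{\mathbf X}\|_{0,\infty}\le s$ and $F(\hat{\mathbf X})\le C\epsilon^2$.

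An algorithm that finds the true support and then solves least squares attains $C=1$. This is what the Thresholding and OMP theorems of [5] assert on the inputs they cover. Definition 1 asks for less, and it remains meaningful when representations are not unique.

## 3. Hardness of the GRSC problem

Fix an integer $q\ge2$. Take orthonormal vectors $\mathbf v_0$ and $\mathbf v_{j,m}$, for $1\le j\le3$ and $1\le m\le2q$, and put $\bar{\mathbf v}_j=\frac1{2q}\sum_m\mathbf v_{j,m}$. The dictionary $\mathbf D_q$ has the $6q$ atoms

$$\mathbf d_{j,m}=\frac{\mathbf v_0+2\sqrt q\,(\mathbf v_{j,m}-\bar{\mathbf v}_j)}{\sqrt{4q-1}} .\tag{4}$$

These are unit vectors spanning a space of dimension $6q-2$. Two distinct atoms have inner product $-1/(4q-1)$ if they share the index $j$, and $1/(4q-1)$ otherwise. Hence

$$\mu=\frac1{4q-1},\qquad \tfrac34\left(1+\tfrac1\mu\right)=3q .$$

For $s\ge3q$, let $\mathbf D_{q,s}$ be the block-diagonal dictionary $\mathbf D_q\oplus\mathbf I_{s-3q}$, which has the same coherence.

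**Theorem 2** *(Hardness at the threshold).* Let $q\ge2$, $s\ge3q$ and $0<\gamma<1$. Unless P = NP, the following hold for $(\mathbf D_{q,s},s)$.

1. There is no $M^{1-\gamma}$-pursuit.
2. No polynomial-time algorithm returns, whenever a feasible matrix exists, a matrix $\hat{\mathbf X}$ (sparse or not) with $\|\hat{\mathbf X}-\mathbf X\|_F^2\le M^{1-\gamma}$ for some feasible $\mathbf X$.

Both claims remain true for inputs satisfying all of the following: $\beta=1$; $\epsilon^2\le M^{\gamma-1}$; some feasible $\mathbf X$ has entries in $[-1,1]$ and $\mathbf Y=\mathbf{DX}$; and the graph is planar, with unit weights and maximum degree three.

On these inputs the zero matrix is within squared distance $sM$ of a feasible matrix. The second claim says that an efficient algorithm can do little better, although the tolerance tends to zero.

In applications the graph is usually computed from the signals. This does not remove the difficulty.

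**Theorem 3** *(Hardness for the Gaussian kernel graph).* Let $q\ge2$, $s\ge3q+3$ and $0<\gamma<1$. Unless P = NP, claims 1 and 2 of Theorem 2 hold for inputs in which $\beta=1$, some feasible $\mathbf X$ satisfies $\mathbf Y=\mathbf{DX}$, and

$$w_{ij}=\exp\left(-\|\mathbf y_i-\mathbf y_j\|_2^2/h^2\right)\quad\text{for all }i\ne j .$$

Here the scale $h$ is part of the input, and the weights are rounded down to $M$ binary places.

Both proofs, given in Appendix A, use a signal with exactly three sparse representations. This signal can be deformed continuously so that any chosen two of them merge, while the third stays apart. A smoothly varying code thus transmits one bit along the deformation, recording whether the third representation was selected. Three such deformations implement a one-in-three clause.

## 4. Matching guarantees for pursuit algorithms

### 4.1. A bounded factor below the threshold

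**Theorem 4** *(Pursuit beyond uniqueness).* If $s<\frac34(1+1/\mu)$, then $(\mathbf D,s)$ has a deterministic $C$-pursuit, where $C$ depends only on $\mathbf D$ and $s$.

Under this condition any $2s$ atoms satisfy at most one linear relation, up to scale. One additional measurement $\boldsymbol\ell^T\mathbf x_i$ would therefore determine each sparse code. The algorithm estimates these missing measurements in three steps:

1. Smooth the data, setting $\bar{\mathbf Y}=\mathbf Y(\mathbf I+\beta\mathbf L)^{-1}$.
2. Choose one scalar $\hat z_i$ per signal by a single minimum cut.
3. Apply a Lipschitz sparse decoder to each pair $(\bar{\mathbf y}_i,\hat z_i)$.

The details are in Appendix B. The algorithm enumerates the supports of a single signal, and $C$ may be very large. Its purpose is to locate the threshold, and we make no claim about practical efficiency.

### 4.2. The optimal exponent at the threshold

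**Theorem 5** *(A nearly linear factor).* If every $s$ atoms of $\mathbf D$ are linearly independent, then $(\mathbf D,s)$ has a randomized $O(M\log^2M)$-pursuit that succeeds with probability at least $2/3$.

This applies to $(\mathbf D_q,3q)$. The reduction behind Theorem 2 also excludes randomized algorithms unless NP ⊆ BPP. If NP ⊄ BPP, the best achievable factor for this pair is therefore $M^{1-o(1)}$.

## 5. How far can a pursuit go? Comparing the guarantees

Consider guarantees that assume only a bound on the coherence and hold on all graphs. For $\mu=1/(4q-1)$ with $q\ge2$, Theorems 2 and 4 identify the admissible sparsities exactly, provided P ≠ NP. For any other bound $0<\mu\le1/7$, the choice $q=\lceil(1+1/\mu)/4\rceil$ gives hardness for all $s\ge\frac34(1+1/\mu)+3$.

| Coherence at most | Uniqueness by (1) | Bounded-factor pursuit | A hard dictionary exists |
|---|---|---|---|
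| $1/7$ | $s\le3$ | $s\le5$ | $s\ge6$ |
| $0.1$, as in the experiments of [5] | $s\le5$ | $s\le8$ | $s\ge9$ |

The stability and BP conditions of [5] can exceed (1) through the quantity $\omega=\beta(M-\eta)L_{\min}$. Here $\eta$ is the largest number of non-zeros in a row of the true, feasible $\mathbf X$, and $L_{\min}=\min_{i\ne j}w_{ij}$. This is consistent with our results, as $\omega=0$ in Theorem 2. Moreover, $\beta\mathcal E(\mathbf X)\ge\omega\|\mathbf X\|_F^2$ by [5, Lemma 10], so $F(\mathbf 0)\le(1+\|\mathbf D\|_2^2/\omega)\epsilon^2$. When $\omega$ is bounded away from zero, the zero matrix already achieves a bounded factor.

Between (1) and (2), the data need not identify the true code. Theorem 4 nevertheless turns any stability statement into an efficient recovery guarantee: if all column-sparse matrices with $F\le C\epsilon^2$ are close to $\mathbf X$, then so is the output.

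## 6. Conclusions

For fixed real dictionaries, bounded-factor graph pursuit extends to one and a half times the classical coherence bound, and in general no further unless P = NP. At that point the achievable factor jumps from a constant to nearly the number of signals.

Two questions remain. We do not know whether the constant in Theorem 4 can be made independent of $K$. Also, our hard dictionaries are highly structured, and the threshold for generic dictionaries is open.

## Appendix A. Proofs of the lower bounds

We first construct the deformations. The index $k\in\{1,2,3\}$ is read modulo 3.

**Lemma 6.** For $q\ge2$ there are piecewise linear paths $\mathbf y^k$ of signals and $\mathbf a^k,\mathbf b^k,\mathbf c^k:[0,4]\to[-1,1]^{6q}$ of codes such that:

1. The solutions of $\mathbf D_q\mathbf x=\mathbf y^k(\tau)$ in $\Sigma_{3q}$ are exactly $\mathbf a^k(\tau)$, $\mathbf b^k(\tau)$ and $\mathbf c^k(\tau)$. The last two may coincide.
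2. The vector $\mathbf a^k(\tau)$ is at distance at least 1 from $\mathbf b^k(\tau)$ and from $\mathbf c^k(\tau)$.
3. There are vectors $\boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\xi_3,\boldsymbol\zeta_0,\boldsymbol\zeta_1$ such that, for every $k$, the triple $(\mathbf a^k,\mathbf b^k,\mathbf c^k)$ equals $(\boldsymbol\xi_k,\boldsymbol\xi_{k+1},\boldsymbol\xi_{k+2})$ at $\tau=0$ and $(\boldsymbol\zeta_1,\boldsymbol\zeta_0,\boldsymbol\zeta_0)$ at $\tau=4$.

**Proof of Lemma 6.** By (4),

$$\ker\mathbf D_q=\{\mathbf x:\ x_{j,m}=t_j\text{ for all }j,m,\ \ t_1+t_2+t_3=0\}.\tag{A.1}$$

Let $\Pi=\{t\in\mathbb R^3:t_1+t_2+t_3=1\}$, a plane containing the unit vectors $e_1,e_2,e_3$. For an array $p=(p_{j,m})$ and $t\in\Pi$, define $\mathbf x(t,p)$ by $x_{j,m}=t_j-p_{j,m}$. By (A.1), the signal $\mathbf y(p)=\mathbf D_q\mathbf x(t,p)$ does not depend on $t$, and the vectors $\mathbf x(t,p)$ are all of its representations.

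View $p$ as an arrangement of $6q$ lines $\{t_j=p_{j,m}\}$ in $\Pi$, in three parallel families and counted with multiplicity. Call a point *heavy* if it lies on at least $3q$ lines. Then $\mathbf x(t,p)\in\Sigma_{3q}$ exactly when $t$ is heavy.

For $k=1$ and $\tau\in[0,3]$, move the lines as in the following table, where $u\in[0,1]$. A bracket lists the value of $p_{j,m}$ for $m=1$, for $2\le m\le q$, and for $m>q$. Its entries thus have multiplicities $1$, $q-1$ and $q$.

| $\tau$ | Family 1 | Family 2 | Family 3 | $P$ | $Q$ | $R$ |
|---|---|---|---|---|---|---|
| $u$ | $[1,0,0]$ | $[1-u,0,0]$ | $[1,0,0]$ | $e_1$ | $e_2$ | $e_3$ |
| $1+u$ | $[1,0,0]$ | $[0,0,u]$ | $[1-u,0,0]$ | $e_1$ | $e_2$ | $(0,u,1-u)$ |
| $2+u$ | $[1,u,0]$ | $[0,0,1]$ | $[0,0,0]$ | $e_1$ | $e_2$ | $e_2$ |

We check that the heavy points are exactly $P,Q,R$.

*First row.* Each $e_j$ has two zero coordinates, so it lies on at least $4q-2\ge3q$ lines. Any other point has at most one zero coordinate, so it lies on at most $2q-1$ lines with $m\ge2$. It lies on at most two lines with $m=1$, because $(1,1-u,1)\notin\Pi$. The total is at most $2q+1<3q$.

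*Second row.* The endpoints are covered by the other rows, so let $0<u<1$. The point $e_2$ is heavy as before. Family 2 contributes at most $q$ lines through any point, so a heavy point needs $2q$ lines from families 1 and 3. Each of these two families consists of $2q-1$ lines at level zero and one further line. Apart from $e_2$, this forces $(t_1,t_3)=(1,0)$ or $(0,1-u)$. These are $P$ and $R$, and each also lies on $q$ lines of family 2.

*Third row.* A point with $t_3\ne0$ lies on at most $(2q-1)+q$ lines. A point with $t_3=0$ lies on all $2q$ lines of family 3. The points $e_1$ and $e_2$ gain $q$ more from family 2. Every other point with $t_3=0$ has $t_1,t_2\notin\{0,1\}$, so it gains at most $q-1$.

For $k=2,3$, shift the families and coordinates cyclically by $k-1$. The arrangement at $\tau=0$ is the same for all $k$. At $\tau=3$ we have $P=e_k$, $Q=R=e_{k+1}$, and

$$p_{j,m}=P_j\ \ (m\le q),\qquad p_{j,m}=Q_j\ \ (m>q).\tag{A.2}$$

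For $\tau=3+u$, define $p$ by (A.2) with

$$P=(1-u)e_k+ue_1,\qquad Q=R=(1-u)e_{k+1}+ue_2 .$$

Both points are heavy. Any other point of $\Pi$ shares at most one coordinate with $P$ and at most one with $Q$, so it lies on at most $2q$ lines. At $\tau=4$ the arrangement is again independent of $k$.

Set $\mathbf y^k=\mathbf y(p)$, $\mathbf a^k=\mathbf x(P,p)$, $\mathbf b^k=\mathbf x(Q,p)$ and $\mathbf c^k=\mathbf x(R,p)$. Claims 1 and 3 follow. For claim 2, the distances from $P$ to $Q$ and $R$ are at least 1 when $\tau\le3$. On the last interval, $\|P-Q\|_2^2\ge2-6u(1-u)\ge\frac12$. Finally, $\|\mathbf x(t,p)-\mathbf x(t',p)\|_2=\sqrt{2q}\,\|t-t'\|_2$. □

**Lemma 7.** There is $\delta\in(0,\frac18]$, depending only on $q$, such that every $\mathbf x\in\Sigma_{3q}$ with $\|\mathbf y^k(\tau)-\mathbf D_q\mathbf x\|_2\le\delta$ is within $\frac18$ of $\mathbf a^k(\tau)$, $\mathbf b^k(\tau)$ or $\mathbf c^k(\tau)$.

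**Proof of Lemma 7.** Otherwise, for some $k$ there are pairs $(\tau_n,\mathbf x_n)$ that violate the conclusion and whose residuals tend to zero. By (A.1), non-zero null vectors have at least $4q$ non-zeros. Every $3q$ atoms are therefore independent, and the $\mathbf x_n$ are bounded. A limit point gives an exact representation in $\Sigma_{3q}$ at distance at least $\frac18$ from the three listed ones. This contradicts Lemma 6. □

**Proof of Theorem 2.** We reduce from Cubic Planar Monotone 1-in-3 SAT, which is NP-complete [17]. An instance has $n$ variables and $n$ clauses. Each clause is a set of three variables, each variable occurs in three clauses, and the incidence graph is planar. The task is to decide whether some assignment makes exactly one variable true in every clause. We may assume that $n$ is large.

*Construction.* Order the variables within each clause. Join the node of each clause to the node of its $k$-th variable by a path of $4T$ unit-weight edges, called a *wire*. The integer $T$ is chosen below. Give the nodes of the wire the signals $\mathbf y^k(l/T)$, $l=0,\dots,4T$, starting from the clause. Lemma 6 shows that the signals agree at shared endpoints. Append $s-3q$ coordinates equal to 1 to every signal, and set $\beta=1$. The graph is planar, has maximum degree three, and has $M\le12nT$ nodes.

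*From an assignment to a code.* Given a satisfying assignment, give true variables the code $\boldsymbol\zeta_1$ and false variables the code $\boldsymbol\zeta_0$. Give a clause the code $\boldsymbol\xi_r$ if its $r$-th variable is the true one. Along its $r$-th wire follow $\mathbf a^r$, which ends at $\boldsymbol\zeta_1$. Along each other wire follow whichever of $\mathbf b^k,\mathbf c^k$ starts at $\boldsymbol\xi_r$, which ends at $\boldsymbol\zeta_0$. Use coefficient 1 for the appended atoms.

This *planted* code satisfies $\mathbf Y=\mathbf{DX}$ and $\|\mathbf X\|_{0,\infty}\le s$. Neighboring columns differ by $O(1/T)$, so $F(\mathbf X)=O(n/T)$. Hence it is feasible for $\epsilon^2=n^c/T$, with $c=2$.

Choose $T=n^b$, where $b$ is an even integer with $b\gamma>c+1$. The construction has polynomial size, and for large $n$,

$$M^{1-\gamma}\epsilon^2\le\delta^2/3,\qquad M^{1-\gamma}\le T/8 .\tag{A.3}$$

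*From a code to an assignment.* Call $\mathbf X$ *regular* if $\|\mathbf X\|_{0,\infty}\le s$, every column has residual at most $\delta$, and consecutive columns on each wire differ by at most $\delta$. Every $\mathbf X$ with $\|\mathbf X\|_{0,\infty}\le s$ and $F(\mathbf X)\le\delta^2/3$ is regular.

A regular matrix must use every appended atom in every column. After these coordinates are discarded, its columns lie in $\Sigma_{3q}$. On a wire of type $k$, put

$$\phi_l=\|\mathbf x_l-\mathbf a^k(l/T)\|_2 .$$

By Lemmas 6 and 7, each $\phi_l$ is at most $\frac18$ or at least $\frac78$. Also $|\phi_{l+1}-\phi_l|\le\delta+O(1/T)<\frac34$. The same alternative thus holds along the entire wire. Call the wire *on* in the first case and *off* in the second.

The code of a clause is within $\frac18$ of exactly one $\boldsymbol\xi_k$, so exactly one of its wires is on. A wire at a variable is on exactly when the code of that variable is within $\frac18$ of $\boldsymbol\zeta_1$, so all three wires there agree. Declaring a variable true when its wires are on gives a satisfying assignment.

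*The two claims.* On a satisfiable instance, an $M^{1-\gamma}$-pursuit returns a regular matrix by (A.3). This yields a satisfying assignment.

Suppose instead that $\|\hat{\mathbf X}-\mathbf X\|_F^2\le M^{1-\gamma}$ for a feasible $\mathbf X$. By (A.3), $\mathbf X$ is regular, and fewer than $T$ columns of $\hat{\mathbf X}$ have error at least $\frac38$. At every other node of a wire, the test $\|\hat{\mathbf x}_l-\mathbf a^k(l/T)\|_2<\frac12$ correctly reports whether that wire is on in $\mathbf X$. A majority vote on each wire again yields a satisfying assignment.

In either case, we decide satisfiability by running the algorithm for its polynomial time bound and checking the resulting assignment. □

**Proof of Theorem 3.** We modify the same construction, using three of the appended coordinates to store a position $\mathbf g_i\in[1,\infty)^3$. Place the $2n$ clause and variable nodes at the points $(r,r^2,r^3)$, $1\le r\le2n$. Space the nodes of each wire evenly on the segment between its endpoints. The planted code uses $\mathbf g_i$ as its coefficients on these three atoms. Below, the exponents in $n^{O(1)}$ are independent of $T$.

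Any four of the $2n$ points are affinely independent, and their coordinates are integers of size $O(n^3)$. The determinant and cross-product formulas then give three facts:

- Every segment has length between 1 and $n^{O(1)}$.
- Segments without a common endpoint are at distance at least $n^{-O(1)}$.
- Segments with a common endpoint meet at an angle whose sine is at least $n^{-O(1)}$.

The planted code has entries of size $n^{O(1)}$, and is $O(1)$-Lipschitz in position along each segment. For two nodes on segments that meet, both distances to the common endpoint are at most $\|\mathbf g_i-\mathbf g_j\|_2$ divided by the sine of the angle. In all cases, therefore,

$$\|\mathbf x_i-\mathbf x_j\|_2\le n^{O(1)}\|\mathbf g_i-\mathbf g_j\|_2 .$$

Choose $h=n^{O(1)}/T$ at least as large as the distance between any two consecutive signals on a wire. Using $\|\mathbf y_i-\mathbf y_j\|_2\ge\|\mathbf g_i-\mathbf g_j\|_2$ and $ve^{-v}\le e^{-v/2}$, we obtain

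$$\mathcal E(\mathbf X)\le n^{O(1)}h^2\sum_{i,j}\exp\left(-\frac{\|\mathbf g_i-\mathbf g_j\|_2^2}{2h^2}\right).$$

The nodes of a segment have spacing at least $1/(4T)$. For fixed $i$, each of the $3n$ segments thus contributes $O(1+hT)=n^{O(1)}$ to the sum. Consequently $F(\mathbf X)\le n^{O(1)}M/T^2\le n^c/T$ for some even constant $c$.

Choose $\epsilon$ and $T$ as before with this $c$, so that (A.3) holds. Consecutive nodes on a wire have weight at least $\frac13$, even after rounding. Hence every matrix with $\|\mathbf X\|_{0,\infty}\le s$ and $F(\mathbf X)\le\delta^2/3$ is still regular. The rest of the previous proof applies unchanged. □

## Appendix B. Proofs for the pursuit algorithms

### B.1. The bounded-factor pursuit

The first lemma is a case of the theorem of Bukh and Cox [12]. We include a short version of their argument; see also [13].

**Lemma 8.** If $n$ atoms satisfy two independent linear relations, then $n\ge\frac32(1+1/\mu)$.

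**Proof of Lemma 8.** Let $\mathbf G$ be their Gram matrix, and let $\mathbf P$ be the orthogonal projector onto a two-dimensional subspace of $\ker\mathbf G$. Put $\sigma=\sum_{k,l}|P_{kl}|$. Then $0=Tr(\mathbf{GP})\ge2-\mu(\sigma-2)$, so $\sigma\ge2(1+1/\mu)$. It suffices to show that $\sigma\le4n/3$.

Write $\mathbf P=\mathbf{VV}^T$ with $\mathbf V^T\mathbf V=\mathbf I_2$, and let the rows of $\mathbf V$ be $r_k(\cos\theta_k,\sin\theta_k)$, $r_k\ge0$. Then $\sum r_k^2=2$ and $\sum r_k^2\cos2\theta_k=0$. After a rotation we may assume $\sum r_k\sin2\theta_k=0$.

For $|c|\le1$ we have $(|c|-\frac12)^2\ge\frac49(c^2-\frac14)^2$. With $c=\cos\theta$, this becomes

$$|\cos\theta|\le\tfrac23+\tfrac7{18}\cos2\theta-\tfrac1{18}\cos4\theta .$$

Apply it to $\theta_k-\theta_l$, multiply by $r_kr_l$, and sum. Since $\sum_{k,l}r_kr_l\cos4(\theta_k-\theta_l)\ge0$, we get

$$\sigma\le\tfrac23\Big(\sum r_k\Big)^2+\tfrac7{18}\Big(\sum r_k\cos2\theta_k\Big)^2 .$$

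The vectors $(r_k)$ and $(r_k\cos2\theta_k)$ are orthogonal, with squared norms at most 2. Bessel's inequality for the all-ones vector shows that the two squares sum to at most $2n$. Hence $\sigma\le4n/3$. □

**Lemma 9.** Let $\mathbf B$ be a fixed matrix with no non-zero null vector in $\Sigma_{2s}$. There is a Lipschitz map $\psi$ into $\Sigma_s$, defined on the whole measurement space and computable in polynomial time, with $\psi(\mathbf{Bx})=\mathbf x$ for all $\mathbf x\in\Sigma_s$.

**Proof of Lemma 9.** Choose an integer $\kappa$ with $\|\mathbf x\|_\infty\le\kappa\|\mathbf{Bx}\|_\infty$ on $\Sigma_{2s}$. Define $\psi=\psi^+-\psi^-$, where

$$\psi_k^\pm(\mathbf u)=\max\Big\{0,\ \sup_{\mathbf x\in\Sigma_s}\big(\pm x_k-2\kappa\|\mathbf u-\mathbf{Bx}\|_\infty\big)\Big\}.$$

These functions are finite and $2\kappa$-Lipschitz. They are computed by a fixed number of linear programs of fixed size. If $\mathbf u=\mathbf{Bx}^0$ with $\mathbf x^0\in\Sigma_s$, the supremum equals $\pm x^0_k$, so $\psi(\mathbf u)=\mathbf x^0$.

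For general $\mathbf u$, let $\mathbf x^0$ minimize $\|\mathbf u-\mathbf{Bx}\|_\infty$ over $\Sigma_s$. If $x^0_k=0$, then every $\mathbf x\in\Sigma_s$ satisfies

$$|x_k|\le\kappa\|\mathbf B(\mathbf x-\mathbf x^0)\|_\infty\le2\kappa\|\mathbf u-\mathbf{Bx}\|_\infty .$$

Thus $\psi_k(\mathbf u)=0$, and $\psi(\mathbf u)\in\Sigma_s$. □

**Lemma 10.** Let each $f_i$ be given as the minimum of a fixed number of quadratics $a(z-c)^2+b$, with $b\ge0$ and $a_0\le a\le1$ for a fixed $a_0>0$. For a row vector $\mathbf z\in\mathbb R^M$, put $\Psi(\mathbf z)=\sum_if_i(z_i)+\beta\mathcal E(\mathbf z)$. If $\min\Psi\le4\epsilon^2$, a vector $\hat{\mathbf z}$ with $\Psi(\hat{\mathbf z})\le5\epsilon^2$ can be found in polynomial time.

**Proof of Lemma 10.** We first discretize with a step that does not depend on the weights. Let $\mathbf z$ minimize $\Psi$, and let $a_i(\cdot-c_i)^2+b_i$ attain $f_i$ at $z_i$. Replacing each $f_i$ by this quadratic gives a function $\Psi_0\ge\Psi$ that is also minimized at $\mathbf z$. Therefore

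$$g_i:=\beta\sum_jw_{ij}(z_i-z_j)=-a_i(z_i-c_i),\qquad\sum_ig_i^2\le4\epsilon^2 .$$

If $z_i>z_j$, sum $g_k$ over the set $U=\{k:z_k\ge z_i\}$. Edges inside $U$ cancel, and edges leaving $U$ contribute non-negative terms. This gives

$$\beta w_{ij}|z_i-z_j|\le2\sqrt M\,\epsilon\quad\text{for all }i,j.\tag{B.1}$$

Let $h=\epsilon/(2M^3)$ and $z_i'=h\lfloor z_i/h+\theta\rfloor$, using one uniform $\theta\in[0,1)$ for all $i$. Then $z_i'$ has mean $z_i$ and variance at most $h^2/4$. The difference $z_i'-z_j'$ is supported on two consecutive multiples of $h$, so its variance is at most $h|z_i-z_j|$. By (B.1),

$$\mathbb E\,\Psi_0(\mathbf z')\le4\epsilon^2+Mh^2/4+hM^{5/2}\epsilon\le5\epsilon^2 .$$

Some vector with $\Psi\le5\epsilon^2$ therefore lies in $\prod_i\mathcal Z_i$, where $\mathcal Z_i=\{z\in h\mathbb Z:f_i(z)\le5\epsilon^2\}$. Each $\mathcal Z_i$ has $O(M^3)$ elements.

We minimize $\Psi$ over this product as in [14]. List $\mathcal Z_i$ as $\lambda_{i,0}<\lambda_{i,1}<\cdots$ and write

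$$z_i=\lambda_{i,0}+\sum_{k\ge1}(\lambda_{i,k}-\lambda_{i,k-1})\chi_{i,k},$$

with binary variables $\chi_{i,1}\ge\chi_{i,2}\ge\cdots$. Any function of $z_i$ alone is affine in these variables. The cross terms $-2\beta w_{ij}z_iz_j$ have non-positive quadratic coefficients. So do the large multiples of $\chi_{i,k+1}(1-\chi_{i,k})$ that enforce the ordering. A binary quadratic with this sign pattern is minimized by one minimum cut [15]. □

**Proof of Theorem 4.** The hypothesis gives $(s-1)\mu<1$ and $(2s-1)\mu\le2$. By Gerschgorin's theorem, every $s$ atoms are independent, and $\|\mathbf{Dx}\|_2^2\le3\|\mathbf x\|_2^2$ on $\Sigma_{2s}$.

By Lemma 8, the set $\ker\mathbf D\cap\Sigma_{2s}$ is contained in finitely many lines through the origin. Fix a rational vector $\boldsymbol\ell$, with $\|\boldsymbol\ell\|_2\le1$, that is orthogonal to none of them. Let $\mathbf B$ be $\mathbf D$ with the row $\boldsymbol\ell^T$ appended. Lemma 9 provides a decoder $\psi$, whose Euclidean Lipschitz constant we denote by $\rho$. Let $\mathbf X$ be feasible.

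*Smoothing.* The matrix $\bar{\mathbf Y}=\mathbf Y(\mathbf I+\beta\mathbf L)^{-1}$ minimizes $H(\mathbf U)=\|\mathbf Y-\mathbf U\|_F^2+\beta\mathcal E(\mathbf U)$. Expanding $H$ around its minimizer gives

$$H(\bar{\mathbf Y})+\|\bar{\mathbf Y}-\mathbf{DX}\|_F^2\le H(\mathbf{DX})\le3\epsilon^2 .\tag{B.2}$$

*The missing measurement.* Define

$$f_i(z)=\min_{\mathbf x\in\Sigma_s}\|(\bar{\mathbf y}_i,z)-\mathbf{Bx}\|_2^2 .$$

Each support $S$ contributes a non-negative quadratic in $z$. Its leading coefficient is the squared distance from $(\mathbf 0,1)$ to the range of $\mathbf B_S$. This is at most 1, and it is positive because $\mathbf D_S$ is injective. By (B.2),

$$\Psi(\boldsymbol\ell^T\mathbf X)\le\|\bar{\mathbf Y}-\mathbf{DX}\|_F^2+\beta\mathcal E(\mathbf X)\le4\epsilon^2 .$$

Lemma 10 thus returns $\hat{\mathbf z}$ with $\Psi(\hat{\mathbf z})\le5\epsilon^2$.

*Decoding.* Set $\hat{\mathbf x}_i=\psi(\bar{\mathbf y}_i,\hat z_i)\in\Sigma_s$. Then

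$$\beta\mathcal E(\hat{\mathbf X})\le\rho^2\big(\beta\mathcal E(\bar{\mathbf Y})+\beta\mathcal E(\hat{\mathbf z})\big)\le8\rho^2\epsilon^2 .$$

Let $\mathbf x_i^0$ attain $f_i(\hat z_i)$. Since $\psi(\mathbf{Bx}_i^0)=\mathbf x_i^0$, we have $\|\hat{\mathbf x}_i-\mathbf x_i^0\|_2\le\rho\sqrt{f_i(\hat z_i)}$. Hence

$$\|\bar{\mathbf y}_i-\mathbf D\hat{\mathbf x}_i\|_2\le(1+\sqrt3\rho)\sqrt{f_i(\hat z_i)} .$$

Together with $\|\mathbf Y-\bar{\mathbf Y}\|_F^2\le3\epsilon^2$, this yields

$$F(\hat{\mathbf X})\le\big(6+10(1+\sqrt3\rho)^2+8\rho^2\big)\epsilon^2 .\qquad\square$$

### B.2. The nearly linear factor

We use two published results.

- *Sparsification* [18]. Every weighted graph on $M$ nodes has a reweighted subgraph with $O(M)$ edges whose Laplacian satisfies $\mathbf L\preceq\mathbf L'\preceq2\mathbf L$. It can be computed in polynomial time.
- *Metric labeling* [19,20]. Suppose each node is to receive one of $J$ labels in a metric space, and the cost is a sum of non-negative node costs and non-negatively weighted distances along edges. A randomized polynomial-time algorithm finds a labeling of expected cost $O(\log J)$ times the optimum.

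**Proof of Theorem 5.** Let $w'_{ij}$ be the sparsified weights, and choose rationals $v_{ij}\ge0$ with $\beta w'_{ij}\le v_{ij}^2\le2\beta w'_{ij}$. Define

$$\Phi(\mathbf X)=\sum_i\|\mathbf y_i-\mathbf{Dx}_i\|_2+\sum_{i<j}v_{ij}\|\mathbf x_i-\mathbf x_j\|_1 .$$

This sum has $O(M)$ non-zero terms, so $F(\mathbf X)\le\Phi(\mathbf X)^2\le O(M)F(\mathbf X)$.

Round the entries of a feasible $\mathbf X$ to multiples of $h=\epsilon/M$ with a common random shift, as in Lemma 10. Zeros are preserved. The rounding is monotone and unbiased, so each edge term keeps its expectation. Each residual grows by at most $sh$. Some rounded matrix therefore has $\Phi=O(\sqrt M\epsilon)$ and all its columns in

$$\mathcal X=\{\mathbf x\in\Sigma_s\cap h\mathbb Z^K:\ \|\mathbf y_i-\mathbf{Dx}\|_2\le(1+s)\epsilon\text{ for some }i\}.$$

Since every $s$ atoms are independent, $\mathcal X$ has $O(M^{s+1})$ elements and can be listed in polynomial time. Apply metric labeling to $\Phi$ with the labels $(\mathcal X,\ell_1)$. By Markov's inequality, with probability at least $2/3$ the output satisfies $\Phi(\hat{\mathbf X})=O(\epsilon\sqrt M\log M)$. Squaring gives the claim. □
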